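# Inexact Douglas-Rachford splitting without summable errors: convergence for every vanishing tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract** The Inexact Splitting Method of Signoretto et al. (2014) is a Douglas-Rachford iteration in which one proximal step is approximated by a projected gradient loop. It is known to converge when the inner tolerance decays like $k^{-\sigma}$ with $\sigma>1$. We show that this restriction comes from the starting point of the inner loop. If that loop always starts from the same point, for instance the origin, and nothing else is changed, then the iterates converge to a solution for every sequence of tolerances tending to zero. No weaker condition on the tolerances suffices. The result holds for affine constraints and, more generally, under a uniqueness condition on the multiplier. Any other closed convex constraint is covered after duplicating the variable. Non-summable tolerances also select a particular solution, which for quadratic and logistic losses is the one of least norm when the loop starts from the origin.

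**Keywords** Douglas-Rachford splitting · Inexact proximal methods · Non-summable errors · Early stopping · Spectral regularization

## 1 Introduction

Many learning problems ask for the minimum of a smooth loss plus a non-smooth penalty over a convex set. Douglas-Rachford splitting reduces this task to a sequence of proximal problems. The one involving the loss seldom has a closed form, so an inner loop is needed, together with a rule for stopping it. In their framework for learning with tensors, Signoretto et al. (2014) stop the loop at outer iteration $k$ when its step is below a constant times $(k+1)^{-\sigma}$. Their Theorem 1 gives convergence to a solution for $\sigma>1$. Our goal is to obtain this conclusion with no condition on how fast the tolerance vanishes, while keeping their outer iteration, inner step and stopping test.

### 1.1 Related literature

Summability of the errors is the classical hypothesis for inexact proximal and Douglas-Rachford iterations (Rockafellar 1976; Eckstein and Bertsekas 1992; Combettes 2009), including nested ones (Chaux et al. 2009). Bravo et al. (2019) bound the residual under some non-summable errors, and observe that convergence of the iterates needs summability in general.

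The usual remedies alter the method. Relative-error schemes use a different test and a corrected outer update (Solodov and Svaiter 1999; Eckstein and Yao 2018; Alves and Geremia 2019). Anchored schemes add a term of Halpern type and accept non-summable errors that are negligible relative to its weight (Boikanyo and Moroşanu 2010). For recent results with non-summable errors see Yang et al. (2026) on anchored methods and Le et al. (2026) on proximal point and Tseng algorithms. Chen and Loris (2019) analyze a fixed number of warm-started inner steps within a proximal gradient method. Three-operator splitting avoids the inner loop, with a step size limited by the smoothness of the loss (Davis and Yin 2017).

We know of no earlier theorem giving convergence of the plain Douglas-Rachford recursion, on merely convex problems, under arbitrary vanishing absolute tolerances.

### 1.2 Contributions

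With the original initialization, convergence on all problems holds exactly when the tolerances are summable. We prove that with a fixed initialization it holds on all affinely constrained problems exactly when they tend to zero. General constraints reduce to this case. We also identify the limit and obtain norm convergence in a Hilbert space setting where the exact iteration can fail to have it. For quadratic and logistic losses under affine constraints, we show that even the original method converges for all $\sigma>1/2$.

The mechanism is that a truncated loop with a fixed start is a strict contraction of the point at which the proximity operator is evaluated. The truncation error therefore acts as a regularizer. That early stopping regularizes is a familiar idea (Yao et al. 2007). Our division into a summable and a non-summable regime parallels the one of Cominetti et al. (2008) for explicit Tikhonov terms. The theory of anchored schemes does not apply here, because the regularizing effect is of the same order as the error and acts on the primal variable only.

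### 1.3 Outline

Section 2 fixes notation and Sect. 3 states the problem. Section 4 contains the algorithm and the convergence results, which Sect. 5 applies to learning with tensors. Section 6 concludes. Longer proofs are in the appendices.

## 2 Notation and preliminaries

Except in Proposition 3, $\mathscr W$ is a finite dimensional real inner product space. For a non-empty closed convex set $K$ we write $P_K$ for the projection and $\iota_K$ for the indicator function. The proximity operator of a proper lower semicontinuous convex function $\varphi$ is $\operatorname{prox}_\varphi=(I+\partial\varphi)^{-1}$. Both $P_K$ and $\operatorname{prox}_\varphi$ are nonexpansive.

We use two standard facts (Bauschke and Combettes 2011, Chaps. 16 and 18). First, two such functions satisfy $\partial(\varphi+\psi)=\partial\varphi+\partial\psi$ if $0\in\operatorname{int}(\operatorname{dom}\varphi-\operatorname{dom}\psi)$. Second, if $f$ is convex with $L$-Lipschitz gradient, then
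$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2/L,$$
so that $G:=I-\nabla f/L$ is nonexpansive.

## 3 General problem setting

### 3.1 Main optimization problem

We consider
$$\text{minimize } f(x)+g(x)\quad\text{subject to } x\in\mathscr C. \tag{1}$$
Here $f:\mathscr W\to\mathbb R$ is convex and $L>0$ is a Lipschitz constant of $\nabla f$. The function $g$ is proper, lower semicontinuous and convex, and $\mathscr C$ is non-empty, closed and convex. Throughout, the solution set $\mathscr S$ is non-empty and
$$0\in\operatorname{int}(\mathscr C-\operatorname{dom}g). \tag{2}$$
In Signoretto et al. (2014) the penalty is real-valued, and then (2) is automatic.

### 3.2 Multipliers

Fix $\tau>0$ and let $F=f+\iota_{\mathscr C}$ and $J=\operatorname{prox}_{\tau F}$. For $x\in\mathscr S$ the set of multipliers
$$\mathscr D=\{u: u\in\partial F(x),\ -u\in\partial g(x)\}$$
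is non-empty by (2). It does not depend on $x$. Indeed, the two subgradient inequalities at $x$, evaluated at another solution, add up to an equality, so each is an equality. It follows that
$$\mathscr Z:=\{w:\operatorname{prox}_{\tau g}(2Jw-w)=Jw\}=\mathscr S+\tau\mathscr D,\qquad J(x+\tau u)=x \tag{3}$$
for all $x\in\mathscr S$ and $u\in\mathscr D$. This structure is known (Bauschke et al. 2012).

Let $V$ be the linear span of $\mathscr C-\mathscr C$. We will refer to the condition
$$P_V\mathscr D\ \text{ is a single point.} \tag{U}$$
It holds if some solution $x$ lies in the relative interior of $\mathscr C$, since then $\partial F(x)=\nabla f(x)+V^\perp$. In particular, *(U) holds whenever $\mathscr C$ is affine*. It also holds if $g$ is differentiable at some solution.

## 4 Algorithmic approach

### 4.1 The two-level iteration

Put $\rho=\tau L/(1+\tau L)\in(0,1)$. The projected gradient step for computing $Jz$ is
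$$T_z(\xi)=P_{\mathscr C}\Big(\xi-\frac{\nabla f(\xi)+(\xi-z)/\tau}{L+1/\tau}\Big)=P_{\mathscr C}\big(\rho\,G\xi+(1-\rho)z\big). \tag{4}$$
This map is a $\rho$-contraction with fixed point $Jz$.

> **Algorithm 1** Inexact splitting with a fixed inner start
>
> Choose $w_0,y^\circ\in\mathscr W$. For $k=0,1,\dots$:
>
> 1. $\xi_0\leftarrow y^\circ$
> 2. $\xi_t\leftarrow T_{w_k}(\xi_{t-1})$ for $t=1,\dots,t_k$, and $y_k\leftarrow\xi_{t_k}$
> 3. $r_k\leftarrow\operatorname{prox}_{\tau g}(2y_k-w_k)$
> 4. $w_{k+1}\leftarrow w_k+r_k-y_k$

Given tolerances $\epsilon_k>0$, the number of inner steps is
$$t_k=\min\{t\ge1:\|\xi_t-\xi_{t-1}\|\le\epsilon_k\}. \tag{5}$$
The method of Signoretto et al. (2014) is obtained by replacing step 1 with $\xi_0\leftarrow w_k$ and taking $\epsilon_k$ proportional to $(k+1)^{-\sigma}$.

### 4.2 Limits of the original initialization

**Proposition 1** *Replace step 1 by $\xi_0\leftarrow w_k$ and use the rule (5).*

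*(a) There is a problem with $\mathscr C=\mathscr W=\mathbb R$ on which $y_k\to+\infty$ whenever $\sum_k\epsilon_k=\infty$.*

*(b) Let $\mathscr C$ be affine and $f=\ell\circ A$, where $A$ is linear and $\ell$ has a continuous, everywhere positive definite Hessian. If $\sum_k\epsilon_k^2<\infty$, then $y_k$ converges to a point of $\mathscr S$.*

*Proof* Given in Appendix C. □

By part (a), the range $\sigma>1$ cannot be enlarged on the whole class (1) unless something in the method is changed.

### 4.3 Convergence with a fixed initialization

Let $\delta_k=\|\xi_{t_k}-\xi_{t_k-1}\|$ be the length of the last inner step. We allow any integers $t_k\ge1$, possibly chosen adaptively, such that
$$\min\{\rho^{t_k},\delta_k\}\to0. \tag{6}$$
This covers the rule (5) with any $\epsilon_k\to0$. It also covers any prescribed $t_k\to\infty$, with no test at all.

**Theorem 1** *In Algorithm 1 let $\tau>0$, $w_0$ and $y^\circ$ be arbitrary, and assume (6).*

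*(i) The iterates are bounded and $\operatorname{dist}(y_k,\mathscr S)\to0$.*

*(ii) If (U) holds, in particular if $\mathscr C$ is affine, then $y_k$ converges to a point of $\mathscr S$.*

*(iii) Under (U), all runs with $\sum_k\rho^{t_k}=\infty$ have the same limit, which depends only on the problem and on $\tau$, $L$ and $y^\circ$. Under the rule (5), $\sum_k\epsilon_k=\infty$ implies $\sum_k\rho^{t_k}=\infty$.*

*Proof* Given in Appendix B. □

Duplication of variables, which Signoretto et al. use to cast their learning problems, makes the constraint affine. Every problem covered by their theorem can thus be solved with arbitrary vanishing tolerances.

**Corollary 1** *Let $g$ be real-valued and $\mathscr C$ any non-empty closed convex set. Apply Algorithm 1 on $\mathscr W\times\mathscr W$ to*
$$\tilde f(x,x')=f(x),\qquad\tilde g(x,x')=g(x)+\iota_{\mathscr C}(x'),\qquad\tilde{\mathscr C}=\{(x,x'):x=x'\}.$$
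*Under (6), $y_k$ converges to $(x,x)$ for some $x\in\mathscr S$.*

*Proof* The new solution set is $\{(x,x):x\in\mathscr S\}$. The set $\tilde{\mathscr C}$ is a subspace and $\tilde{\mathscr C}-\operatorname{dom}\tilde g=\mathscr W\times\mathscr W$. Hence Theorem 1(ii) applies. □

In this form an outer iteration uses one proximity operator of $g$ and one projection onto $\mathscr C$. The next result shows that neither the vanishing of the tolerances nor (U) can be omitted.

**Proposition 2** (Sharpness) *Consider Algorithm 1 with the rule (5).*

*(a) If $\epsilon_k\not\to0$, there is a problem with $\mathscr C=\mathscr W=\mathbb R$ on which $y_k$ does not converge to a solution.*

*(b) There are a problem in $\mathbb R^3$, with $g$ real-valued and $\mathscr C$ polyhedral, and tolerances $\epsilon_k\to0$ for which $y_k$ does not converge.*

*Proof* Given in Appendix D. □

For $f=0$ and $\mathscr C=\mathscr W$, the exact Douglas-Rachford iteration is the proximal point method. In infinite dimension it need not converge in norm (Güler 1991). The inexact iteration does, if the tolerances vanish slowly enough.

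**Proposition 3** (Norm convergence) *Let $\mathscr C=\mathscr W$ be a real Hilbert space. If (6) holds and $\sum_k\rho^{t_k}=\infty$, then $y_k$ converges in norm to a point of $\mathscr S$. This includes the rule (5) with $\epsilon_k\to0$ and $\sum_k\epsilon_k=\infty$.*

*Proof* Given in Appendix E. □

*Remark 1* (Cost and speed) Theorem 1 lets the number of inner steps grow arbitrarily slowly. Looser tolerances do give a weaker bound on the residual. For $\epsilon_k$ proportional to $(k+1)^{-\sigma}$, summing (11) below shows that $\min_{j<k}\|y_j-r_j\|^2$ is $O(1/k)$ if $\sigma>1$ and $O(k^{-\sigma})$ if $0<\sigma<1$.

## 5 Learning with tensors

Following Rockafellar (1971), call $f$ *faithfully convex* if, whenever it is affine on a segment, it is affine on the whole line through that segment. Real analytic convex functions have this property.

**Proposition 4** (The selected solution) *If $\mathscr C$ is affine and $f$ is faithfully convex, the limit in Theorem 1(iii) is $P_{\mathscr S}(y^\circ)$.*

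*Proof* Given in Appendix F. □

Consider the soft-completion and inductive learning problems of Signoretto et al. (2014, Eqs. (68) and (93)). Their constraint sets are subspaces, and their losses are sums of quadratic and logistic functions of linear forms. Whenever these problems have a solution, two conclusions follow for Algorithms 2 and 4 of that paper.

- As published, they converge for every $\sigma>1/2$, by Proposition 1(b).
- With the inner loop started at the origin, they converge for every $\sigma>0$. For $\sigma\le1$ the limit is the least-norm solution of the respective problem, whatever the outer starting point.

## 6 Concluding remarks

In the nested Douglas-Rachford method, one assignment in the inner loop decides whether the tolerances must be summable or need only vanish. Our results concern convergence and selection, and we do not claim a faster rate than that of single-loop or anchored methods. The proof uses a plain projected gradient loop with a fixed step. We leave open whether the same holds for accelerated inner loops.

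## Appendix A: Estimates for one iteration

Define $Y_0(z)=y^\circ$ and $Y_{t+1}(z)=T_z(Y_t(z))$, so that $y_k=Y_{t_k}(w_k)$. Put $\gamma_n=\rho^n/(1-\rho^n)$, and note that $\gamma_1=\tau L$. We also write
$$e_k=y_k-Jw_k,\qquad p_k=(2y_k-w_k-r_k)/\tau\in\partial g(r_k),$$
so that $w_{k+1}=y_k-\tau p_k$.

**Lemma 1** *For $z,z'\in\mathscr W$ and $0\le s<t$,*
$$\|Y_t(z)-Jz\|\le\rho^{t-s}\|Y_s(z)-Jz\|,\qquad\|Y_t(z)-Jz\|\le\gamma_{t-s}\|Y_s(z)-Y_t(z)\|, \tag{7}$$
$$\|Y_t(z)-Y_t(z')\|\le(1-\rho^t)\|P_V(z-z')\|. \tag{8}$$

*Proof* The first bound in (7) is the contraction property of $T_z$. The second follows from it by the triangle inequality.

Adding a vector of $V^\perp$ to the argument of $P_{\mathscr C}$ does not change its value. Hence (4) gives
$$\|Y_{t+1}(z)-Y_{t+1}(z')\|\le\rho\|Y_t(z)-Y_t(z')\|+(1-\rho)\|P_V(z-z')\|.$$
Since $Y_0$ is constant, (8) follows by induction. □

Let $x\in\mathscr S$, $u\in\mathscr D$ and $w^*=x+\tau u$. Expanding squares, we find for any value of $y_k$ that
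$$\|w_k-w^*\|^2-\|w_{k+1}-w^*\|^2=\|y_k-r_k\|^2+2\langle w_k-y_k-\tau u,y_k-x\rangle+2\tau\langle p_k+u,r_k-x\rangle.$$
The last term is non-negative because $\partial g$ is monotone. Therefore
$$\|w_{k+1}-w^*\|^2\le\|w_k-w^*\|^2-\|y_k-r_k\|^2-2\langle w_k-y_k-\tau u,y_k-x\rangle. \tag{9}$$

The next lemma iterates the usual proximal gradient inequality (Beck and Teboulle 2009) over part of the inner loop, in the manner of gradient sliding (Lan 2016). It is essential that the index $s$ is free.

**Lemma 2** *For $x$, $u$, $w^*$ as above and $0\le s<t_k$,*
$$\|w_{k+1}-w^*\|^2\le\|w_k-w^*\|^2-\|y_k-r_k\|^2+\gamma_{t_k-s}\big(\|Y_s(w_k)-x\|^2-\|y_k-x\|^2\big). \tag{10}$$
*Consequently, if $R\ge\|y^\circ-x\|$, then*
$$\|w_{k+1}-w^*\|^2\le\|w_k-w^*\|^2-\|y_k-r_k\|^2+\beta_k(R), \tag{11}$$
*where $\beta_k(R)=\min\{\gamma_{t_k}R^2,\ \tau L\delta_k(2R+\delta_k)\}$. Under (6), $\beta_k(R)\to0$.*

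*Proof* Write $z=w_k$, $t=t_k$, $\xi_j=Y_j(z)$ and $q=f+\|\cdot-z\|^2/(2\tau)$. The point $\xi_{j+1}$ minimizes over $\mathscr C$ the $(L+1/\tau)$-strongly convex function
$$\xi\mapsto f(\xi_j)+\langle\nabla f(\xi_j),\xi-\xi_j\rangle+\frac L2\|\xi-\xi_j\|^2+\frac1{2\tau}\|\xi-z\|^2.$$
This function lies between $q$ and $q+\frac L2\|\cdot-\xi_j\|^2$. Thus for every $\xi\in\mathscr C$,
$$q(\xi_{j+1})+\frac{L+1/\tau}2\|\xi-\xi_{j+1}\|^2\le q(\xi)+\frac L2\|\xi-\xi_j\|^2.$$
Taking $\xi=\xi_j$ with $j\ge1$ shows that $q(\xi_1)\ge q(\xi_2)\ge\cdots$.

Now take $\xi=x$, and put $d_j=\|\xi_j-x\|^2$ and $\phi=2\tau(q(\xi_t)-q(x))$. Multiplying by $2\tau(1-\rho)$ and using $q(\xi_{j+1})\ge q(\xi_t)$ gives
$$d_{j+1}+\phi\le\rho(d_j+\phi)\qquad(0\le j<t).$$
Hence $d_t+\phi\le\rho^{t-s}(d_s+\phi)$, which rearranges to $d_t+\phi\le\gamma_{t-s}(d_s-d_t)$. On the other hand, $u\in\partial F(x)$ and $y_k\in\mathscr C$ imply
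$$d_t+\phi=2\tau\big(f(y_k)-f(x)\big)+2\langle y_k-z,y_k-x\rangle\ge-2\langle z-y_k-\tau u,y_k-x\rangle.$$
Together with (9), this proves (10).

If $\|y_k-x\|>R$, the last term of (10) is negative for $s=0$, and (11) holds. Otherwise the choices $s=0$ and $s=t_k-1$ give the two bounds in $\beta_k(R)$. □

## Appendix B: Proof of Theorem 1

**Lemma 3** *Let $E_k\ge0$ satisfy $\limsup(E_{k+1}-E_k)\le0$. Let $a>0$, and let $c_k\ge0$ with $\sum c_k=\infty$. Suppose that for all large $k$, $E_k\ge a$ implies $E_{k+1}\le E_k-c_k$. Then $\limsup E_k\le a$.*

*Proof* Since $\sum c_k=\infty$, we have $E_k<a$ infinitely often. Given $\eta>0$, choose such an index beyond which the implication holds and all increments are at most $\eta$. By induction, $E_k\le a+\eta$ from then on. □

**Lemma 4** *Assume (6).*

*(a) The sequences $w_k$ and $y_k$ are bounded, and $e_k\to0$.*

*(b) Along any subsequence on which $y_k-r_k\to0$, we have $\operatorname{dist}(w_k-y_k,\tau\mathscr D)\to0$, and every cluster point of $y_k$ lies in $\mathscr S$.*

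*Proof* (a) Fix $w^*=x+\tau u\in\mathscr Z$ and $R=\|y^\circ-x\|$. Let $K$ be the set of indices with $\|w_{k+1}-w^*\|>\|w_k-w^*\|$. To bound the sequence $w_k$ it suffices to bound $w_{k+1}$ for $k\in K$, and we may assume $K$ infinite.

For $k\in K$, (10) with $s=0$ gives $\|y_k-x\|\le R$, and (11) gives $\|y_k-r_k\|^2\le\beta_k(R)$. By (7), $\|e_k\|\le\min\{2R\gamma_{t_k},\tau L\delta_k\}$. Hence along $K$ the points $y_k$, $r_k$ and $Jw_k$ are bounded, and their differences tend to zero.

Let $u_k=(w_k-Jw_k)/\tau\in\partial F(Jw_k)$. Then
$$\tau(u_k+p_k)=e_k+y_k-r_k, \tag{12}$$
which tends to zero along $K$. For $v\in\mathscr C$ and $v'\in\operatorname{dom}g$, the subgradient inequalities for $u_k$ and $p_k$ add up to
$$\langle u_k,\,v-v'-(Jw_k-r_k)\rangle\le F(v)+g(v')-F(Jw_k)-g(r_k)-\langle u_k+p_k,v'-r_k\rangle.$$
The right side is bounded above along $K$, because $F$ and $g$ have affine minorants. If $u_k$ were unbounded along $K$, some cluster point $n$ of $u_k/\|u_k\|$ would satisfy $\langle n,v-v'\rangle\le0$ for all such $v,v'$. This contradicts (2). So $w_k$ and $w_{k+1}$ are bounded along $K$, and the whole sequence $w_k$ is bounded.

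Choose $M>0$ with
$$\|y^\circ-Jw_k\|\le M\quad\text{for all }k. \tag{13}$$
By (7) and (6), $\|e_k\|\le\min\{M\rho^{t_k},\tau L\delta_k\}\to0$. In particular $y_k$ is bounded.

(b) Suppose $w_k\to w$ along a further subsequence. Then $y_k\to Jw$ and $r_k\to\operatorname{prox}_{\tau g}(2Jw-w)$, so $w\in\mathscr Z$. By (3), $Jw\in\mathscr S$ and $w-Jw\in\tau\mathscr D$. Both claims follow by boundedness. □

**Proof of (i).** Boundedness follows from Lemma 4(a). Let $E_k=\operatorname{dist}^2(w_k,\mathscr Z)$. The points of the closed set $\mathscr Z$ nearest to the $w_k$ are bounded, and so are their images under $J$. Hence (11) gives, with one fixed $R$,
$$E_{k+1}\le E_k-\|y_k-r_k\|^2+\beta_k(R).$$
By Lemma 4(b), $E_k\to0$ along every subsequence on which $y_k-r_k\to0$. So for each $a>0$ there is $c>0$ such that $\|y_k-r_k\|^2\ge2c$ for all large $k$ with $E_k\ge a$. Lemma 3 with $c_k=c$ now gives $E_k\to0$. Finally, $\operatorname{dist}(y_k,\mathscr S)\le\|e_k\|+E_k^{1/2}$ by (3).

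**Proof of (ii) when $\sum\rho^{t_k}<\infty$.** Here $\sum\beta_k(R)<\infty$ for every $R$. By (11), $\|w_k-w^*\|$ converges for every $w^*\in\mathscr Z$. By the proof of (i), $w_k$ has a cluster point $w^*\in\mathscr Z$. Hence $w_k\to w^*$ and $y_k\to Jw^*\in\mathscr S$.

**Proof of (ii) and (iii) when $\sum\rho^{t_k}=\infty$.** Fix $u\in\mathscr D$. By (8), for each $s\ge1$ the map
$$x\mapsto P_{\mathscr S}\,Y_s(x+\tau u) \tag{14}$$
is a contraction of $\mathscr S$. Let $\hat x_s$ be its fixed point. It does not depend on $w_0$ or on $(t_k)$. With $M$ as in (13), we will prove
$$\limsup_{k\to\infty}\|y_k-\hat x_s\|\le M\rho^{s/2}\qquad\text{for every }s\ge1. \tag{15}$$
Fixed points of a projected contraction are familiar from viscosity methods (Moudafi 2000), and the use of subsequences below is in the spirit of Maingé (2008).

Fix $s$ and write $x=\hat x_s$ and $b=Y_s(x+\tau u)$, so that $x=P_{\mathscr S}b$. Now let
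$$E_k=\operatorname{dist}^2(w_k,x+\tau\mathscr D),\qquad a_k=Y_s(w_k),\qquad\Gamma_k=\|a_k-x\|^2-\|y_k-x\|^2.$$
The last two terms of (10) and of (11) do not involve the multiplier. Taking the infimum over $\mathscr D$ gives
$$E_{k+1}\le E_k-\|y_k-r_k\|^2+o(1), \tag{16}$$
$$E_{k+1}\le E_k+\gamma_{t_k-s}\Gamma_k\qquad\text{if }t_k>s. \tag{17}$$

*Claim.* For each $\eta>0$ there is $c>0$ such that, for all large $k$, $E_k\ge M^2\rho^s+\eta$ implies $E_{k+1}\le E_k-c\rho^{t_k}$.

Suppose not. Then there is a subsequence along which
$$E_k\ge M^2\rho^s+\eta\qquad\text{and}\qquad\liminf\ \rho^{-t_k}(E_{k+1}-E_k)\ge0. \tag{18}$$
We work along this subsequence until the claim is proved. Since $\rho^{t_k}\le1$, (16) and (18) give $y_k-r_k\to0$. By Lemma 4(b), $w_k=y_k+\tau\bar u_k+o(1)$ with $\bar u_k\in\mathscr D$. Hence
$$E_k\le\|y_k-x\|^2+o(1). \tag{19}$$
Condition (U) gives $P_V\bar u_k=P_Vu$. So (8), and then (7) with (13), yield
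$$\|a_k-b\|\le(1-\rho^s)\|y_k-x\|+o(1),\qquad\|a_k-y_k\|\le M\rho^s+o(1).$$
Also $\limsup\langle y_k-x,b-x\rangle\le0$, because $x=P_{\mathscr S}b$ and the cluster points of $y_k$ lie in $\mathscr S$. We insert these three bounds in the identity
$$\|a_k-x\|^2=\|a_k-b\|^2+2\langle y_k-x,b-x\rangle+\|a_k-y_k\|^2-\|a_k-y_k-b+x\|^2.$$
Using $(1-\rho^s)^2\le1-\rho^s$, and then (19) and (18), we obtain
$$\Gamma_k\le-\rho^s\|y_k-x\|^2+M^2\rho^{2s}+o(1)\le-\rho^s\eta+o(1). \tag{20}$$

If $t_k\le s$, then $\|a_k-Jw_k\|\le\|e_k\|$ by (7), so $\|a_k-y_k\|\le2\|e_k\|$. Infinitely many such indices would give $\Gamma_k\to0$ along them, contrary to (20). So eventually $t_k>s$ and $\Gamma_k<0$. Since $\gamma_{t_k-s}\ge\rho^{t_k-s}$, (17) and (20) give
$$\rho^{-t_k}(E_{k+1}-E_k)\le\rho^{-s}\Gamma_k\le-\eta+o(1).$$
This contradicts (18) and proves the claim.

By the claim, (16) and Lemma 3, $\limsup E_k\le M^2\rho^s$. By (3), $\|y_k-x\|\le\|e_k\|+E_k^{1/2}$, and (15) follows.

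Since $M$ does not depend on $s$, (15) shows that $y_k$ is a Cauchy sequence. Its limit $\hat x$ satisfies $\|\hat x-\hat x_s\|\le M\rho^{s/2}$. Thus $\hat x=\lim_s\hat x_s$ belongs to $\mathscr S$ and does not depend on $w_0$ or $(t_k)$.

Finally, consider the rule (5). If $t_k\ge2$, the test failed at step $t_k-1$, so $\epsilon_k<2M\rho^{t_k-2}$ by (7) and (13). Therefore $\rho^{t_k}\ge\min\{\rho,\rho^2\epsilon_k/(2M)\}$ for all $k$, which gives the last assertion of (iii). □

## Appendix C: Proof of Proposition 1

(a) Take $f(x)=x$, $g(x)=-x$ and any $L>0$, so that $\mathscr S=\mathbb R$. The inner iterates are $\xi_t=w_k-\tau+\tau\rho^t$, and
$$w_{k+1}=y_k+\tau=w_k+\tau\rho^{t_k}.$$
If $t_k\ge2$, failure of the previous test gives $\tau(1-\rho)\rho^{t_k-2}>\epsilon_k$. Hence $w_{k+1}-w_k\ge\min\{\tau\rho,\rho^2\epsilon_k\}$, and $y_k\to+\infty$.

(b) The bounds (7) hold for any inner starting point, so $\|e_k\|\le\tau L\epsilon_k$. Let $N=V\cap\ker A$. Every gradient of $f$ and every vector $P_{\mathscr C}\xi-\xi$ is orthogonal to $N$. Since $\xi_0=w_k$, induction in (4) shows that $\xi_t-w_k\perp N$. Therefore
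$$h_k:=P_V\big(y_k+\tau\nabla f(y_k)-w_k\big)\in V\cap N^\perp.$$
This expression vanishes when $y_k$ is replaced by $Jw_k$. Thus $\|h_k\|\le(1+\tau L)\tau L\epsilon_k$.

Fix $x\in\mathscr S$ and $u\in\mathscr D$, and put $\alpha_k=\|A(y_k-x)\|$. Since $y_k-x\in V$ and $A$ is injective on $V\cap N^\perp$, there is a constant $\kappa$ with $|\langle h_k,y_k-x\rangle|\le\kappa\epsilon_k\alpha_k$. Let $m>0$ be a lower bound for the Hessian of $\ell$ on the closed unit ball around $Ax$. Using $P_Vu=P_V\nabla f(x)$, we get
$$\begin{aligned}\langle w_k-y_k-\tau u,y_k-x\rangle&=\tau\langle\nabla f(y_k)-\nabla f(x),y_k-x\rangle-\langle h_k,y_k-x\rangle\\&\ge\tau m\min\{\alpha_k^2,\alpha_k\}-\kappa\epsilon_k\alpha_k.\end{aligned}$$
Once $\kappa\epsilon_k\le\tau m$, the last expression is at least $-\kappa^2\epsilon_k^2/(4\tau m)$.

By (9), $y_k-r_k\to0$ and $\|w_k-w^*\|$ converges for every $w^*\in\mathscr Z$. As in Lemma 4(b), any cluster point of the bounded sequence $w_k$ lies in $\mathscr Z$. Hence $w_k$ converges to some $w^*\in\mathscr Z$, and $y_k\to Jw^*\in\mathscr S$. □

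## Appendix D: Proof of Proposition 2

(a) Choose $0<b<\limsup\epsilon_k$. Take $f(x)=(x-b)^2/2$, $L=2$, $g=0$ and $y^\circ=w_0=0$. Then $w_{k+1}=y_k$, and all the points $\xi_t$ and $w_k$ lie in $[0,b]$. For the infinitely many $k$ with $\epsilon_k\ge b$ we have $t_k=1$, so $y_k\le(1-\rho/2)b$. The only solution is $b$.

(b) Use coordinates $(a,b,c)$. Take $f=0$ and $L=\tau=1$, so that $\rho=1/2$. Let
$$\mathscr C=\{b\ge0,\ b+c\le0\},\qquad y^\circ=(1,3,0),\qquad g=\max\{b+\psi_1(a),\ 2b+\psi_2(a)\},$$
where
$$\psi_i(a)=\sup\{2^{-j}a-2^{-2j-1}:\ j\ge1,\ j\equiv i \pmod 2\}.$$
Each $\psi_i$ is a supremum of tangents to $a^2/2$. It is finite, convex, nondecreasing and non-negative, and it vanishes at $0$. So the origin is a solution.

Let $\Omega$ be the set of points $w=(a,-\lambda,c)$ with $a<1$, $1\le\lambda\le2$ and $-1\le c\le0$. For $w\in\Omega$ put $m=(3-\lambda-c)/4\in[1/4,3/4]$. The last two coordinates of $Y_1(w)$ are $(m,-m)$. Every later projection only resets the second coordinate to zero. Hence
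$$Y_t(w)=\big(a+2^{-t}(1-a),\ 0,\ c-2^{1-t}(m+c)\big)\qquad(t\ge2). \tag{21}$$
All subgradients of $g$ lie in $[0,\infty)\times[1,2]\times\{0\}$. Since $w_{k+1}=y_k-p_k$, the set $\Omega$ is invariant as long as $t_k\ge2$. We take $w_0\in\Omega$.

Suppose $t_k$ is held at a fixed value $t\ge2$. By (21), the first two coordinates follow the exact Douglas-Rachford iteration for $\gamma_t(a-1)^2/2+\iota_{\{b=0\}}$ and $g$. Near $(2^{-t},0)$ the function $g$ is affine with gradient $(2^{-t},i)$, where $i\in\{1,2\}$ has the parity of $t$. Since $\gamma_t(1-2^{-t})=2^{-t}$, this point is the unique minimizer of the sum, and the iteration has the unique fixed point $(0,-i)$.

In finite dimension the exact iteration converges to a fixed point whenever one exists (Lions and Mercier 1979). So $\lambda_k\to i$. The third coordinate obeys
$$c_{k+1}=c_k+2^{-t-1}(\lambda_k-3-3c_k),$$
and therefore tends to $-2/3$ for odd $t$ and to $-1/3$ for even $t$.

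Now use $t=2,3,4,\dots$ in turn, each until $c_k$ is within $1/10$ of the corresponding limit. The third coordinate of $y_k$ equals $c_{k+1}$, so $y_k$ does not converge.

It remains to realize these $t_k$ by tolerances. The inner step lengths are positive, because $a<1$, and each is at most half the previous one. So the rule (5) with $\epsilon_k=\delta_k$ produces exactly these $t_k$. Since $t_k\to\infty$ and $w_k$ is bounded by Theorem 1(i), we have $\epsilon_k\to0$. □

## Appendix E: Proof of Proposition 3

The non-summable case of Appendix B uses finite dimension only through Lemma 4, and weak cluster points suffice for that argument. We check the lemma in this form. Here $\mathscr D=\{u\}$ with $u=\nabla f(x)$ for any $x\in\mathscr S$, so (U) holds. Moreover $u_k=(w_k-Jw_k)/\tau=\nabla f(Jw_k)$.

In part (a), boundedness of $u_k$ along $K$ now follows directly from that of $Jw_k$. The rest is unchanged.

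For part (b), take a subsequence with $y_k-r_k\to0$. Then $Jw_k-r_k\to0$, and $u_k+p_k\to0$ by (12). Hence
$$0\le\langle p_k+u,r_k-x\rangle=-\langle u_k-u,Jw_k-x\rangle+o(1)\le-\|u_k-u\|^2/L+o(1).$$
So $w_k-y_k=\tau u_k-e_k\to\tau u$ in norm. Furthermore,
$$(f+g)(r_k)-(f+g)(x)\le\langle\nabla f(r_k)+p_k,r_k-x\rangle\to0.$$
By weak lower semicontinuity, every weak cluster point of $r_k$, and so of $y_k$, lies in $\mathscr S$. Thus (15) holds, and $y_k$ is a Cauchy sequence in norm with limit in $\mathscr S$. □

## Appendix F: Proof of Proposition 4

Let $x=P_{\mathscr S}(y^\circ)$, $u\in\mathscr D$, $v\in\mathscr S$ and $d=v-x\in V$. The sum $f+g$ is constant on $[x,v]$. So $f$ is affine there, and hence on the line $x+\mathbb Rd$. For every $\xi$ and every real $\lambda$,
$$f(\xi)+\langle\nabla f(\xi),x+\lambda d-\xi\rangle\le f(x)+\lambda\langle\nabla f(x),d\rangle.$$
Letting $\lambda\to\pm\infty$ gives $\langle\nabla f(\xi),d\rangle=\langle\nabla f(x),d\rangle=\langle u,d\rangle$.

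Put $z=x+\tau u$. Since $\mathscr C$ is affine and $(1-\rho)\tau=\rho/L$, formula (4) yields $\langle Y_{t+1}(z)-x,d\rangle=\rho\langle Y_t(z)-x,d\rangle$. Therefore
$$\langle Y_s(z)-x,v-x\rangle=\rho^s\langle y^\circ-x,v-x\rangle\le0\qquad\text{for all }v\in\mathscr S.$$
So $x$ is the fixed point of (14) for every $s$, and $\hat x=\lim_s\hat x_s=x$. □
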